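# A Short Proof of the Interior Maximum Theorem for Integrating External Summary Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary statistics from external studies can be combined with individual-level data through a penalized empirical likelihood. The main theorem of Zang, Chan and Gao (2023) states that this likelihood has a stationary maximum inside a ball of radius $n^{-1/3}$ around the true parameter. In this note, we give a short proof that maximizes over the parameters and the weights together. One least-squares correction of the weights and elementary bounds on the logarithm replace the Lagrange multiplier, its asymptotic expansion, and the implicit function theorem. The argument also gives the root-$n$ rate and shows that the maximum is attained when the nuisance parameter is infinite dimensional. Two counterexamples identify hypotheses that must be made explicit for the theorem to hold.

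## 1. Introduction

Biomedical investigators often hold individual records from their own study but only published estimates from related ones. Constrained likelihood methods combine the two sources (e.g., Qin, 2000; Chatterjee et al., 2016; Gao and Chan, 2023). Zhang et al. (2020) accounted for the sampling error of the external estimates by a quadratic penalty, a device recently used under dataset shift by Huang, Qin and Huang (2026). Zang, Chan and Gao (2023), hereafter ZCG, carried it to semiparametric models. Their Theorem 1 places a stationary maximizer within $n^{-1/3}$ of the truth.

The usual proofs of such results pass through a Lagrange multiplier. For instance, ZCG follow Lemma 1 of Qin and Lawless (1994), which builds on Owen (1990). The multiplier is bounded and expanded uniformly over a sphere, and the likelihood ratio is then expanded on the sphere and at its center. Smoothness of the implicitly defined multiplier is needed to finish. Newey and Smith (2004), following Kitamura and Stutzer (1997), avoid the uniform expansion by inserting a trial multiplier; see also Liang and Chen (2023). However, that route still needs the existence and rate of the optimal multiplier, and it obtains first-order conditions from the implicit function theorem.

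In this note, we prove the theorem without solving for a multiplier. We write down one feasible weight vector and show that every competitor that does at least as well is close to the truth. The formula for that vector also gives a smooth feasible path through the maximizer, which forces the derivative to vanish.

The ingredients have precedents:

- The explicit weights are those of Euclidean likelihood and regression calibration (Owen, 1991; Deville and Särndal, 1992).
- Duchi, Glynn and Namkoong (2021) and Namkoong (2026) work directly with the weights to obtain limit distributions.
- Inequality (A.5) is the trial-multiplier idea written in terms of weights.
- The derivative is obtained by a sandwich argument from economics (Benveniste and Scheinkman, 1979; Clausen and Strub, 2020).
- The mixing of weights used in infinite dimensions is the standard device behind convex error bounds (Robinson, 1975).

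Our contribution is to combine them into a complete elementary proof.

Section 2 gives the setting and the theorem, and Section 3 discusses its scope. Web Appendix A contains the conditions and the proof. Web Appendix B contains examples, none of which the proof needs.

## 2. Methods

### 2.1 Model and Data

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathbb P$ and empirical measure $\mathbb P_n$. The internal model has a parameter $\theta\in\mathbb R^p$ and a nuisance parameter $\eta$ in a separable Hilbert space $\mathcal H$, of finite or infinite dimension. The true value $(\theta_0,\eta_0)$ maximizes $\mathbb Pm(X;\theta,\eta)$.

An external study of size $N$ reports an estimate $\tilde\beta$ of $\beta\in\mathbb R^r$. It may also involve an unreported parameter $\pi\in\mathbb R^v$. Write $\mu=(\theta,\eta,\pi,\beta)$. The two studies are linked by a $q$-vector function $g$ with $\mathbb Pg(X;\mu_0)=0$, where $\mu_0$ is interior to the parameter space. We usually omit the argument $X$.

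**Assumption 1.** $N/n\to\rho\in(0,\infty)$.

**Assumption 2.** $\sqrt N(\tilde\beta-\beta_0)$ converges in distribution to $N(0,\Sigma_0)$.

For a given positive definite matrix $V$, the joint log-likelihood is

$$
\ell_n(\mu)=\sup_{p_1,\dots,p_n}\sum_{i=1}^n\{m(X_i;\theta,\eta)+\log p_i\}-\frac N2(\tilde\beta-\beta)^{\rm T}V^{-1}(\tilde\beta-\beta).
\tag{1}
$$

The supremum is over $p_i>0$ with $\sum_ip_i=1$ and $\sum_ip_ig(X_i;\mu)=0$. It is $-\infty$ if no such weights exist.

### 2.2 Maximizing over Parameters and Weights

We regard $w\in\mathbb R^n$ as a function on the sample, so that $\mathbb P_nw=n^{-1}\sum_iw_i$. Define

$$
Q(\mu)=-\mathbb P_nm(\theta,\eta)+\frac N{2n}(\tilde\beta-\beta)^{\rm T}V^{-1}(\tilde\beta-\beta),
\qquad
D(w)=\mathbb P_n(w-1-\log w),
$$

and $F(\mu,w)=Q(\mu)+D(w)$. The function $D$ is nonnegative and convex, and its sublevel sets are compact subsets of $(0,\infty)^n$.

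Call $(\mu,w)$ *feasible* if all $w_i>0$ and $\mathbb P_n\{wg(\mu)\}=0$. The weights need not be normalized: dividing $w$ by $s=\mathbb P_nw$ preserves feasibility and lowers $D$ by $s-1-\log s\ge0$. Setting $w_i=np_i$ therefore gives

$$
\ell_n(\mu)=-n\log n-n\inf\{F(\mu,w):(\mu,w)\text{ feasible}\}.
\tag{2}
$$

**Theorem 1.** *Let $\Omega_n=\{\mu:\|\mu-\mu_0\|\le n^{-1/3}\}$. Under Assumptions 1–2 and Conditions 1–3 of Web Appendix A.1, there is a fixed closed ball $\Omega$ centered at $\mu_0$ such that, with probability tending to one:*

1. *$\ell_n$ attains a finite maximum over $\Omega$;*
2. *every maximizer $\hat\mu$ lies in the interior of $\Omega_n$;*
3. *$\ell_n$ is differentiable at $\hat\mu$, with derivative zero.*

*Moreover, $\|\hat\mu-\mu_0\|=O_P(n^{-1/2})$. If $\tilde\beta-\beta_0=o(n^{-1/3})$ almost surely, then with probability one, assertions 1–3 hold for all large $n$.*

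Since $\Omega_n\subset\Omega$ for large $n$, the maximizers over the two balls coincide. ZCG state the result for $\nu=(\theta,\pi,\beta)$ and include $\eta$ in the ball in their proof. The statement for $\nu$ follows, because the function obtained by maximizing out $\eta$ within either ball lies between $\ell_n(\nu,\hat\eta)$ and the constant $\ell_n(\hat\mu)$.

**Remark 1.** ZCG assert their conclusion with probability one. Their proof discards the term $\|\beta-\beta_0\|\,\|NV^{-1}(\tilde\beta-\beta_0)\|$ as being of smaller order than $n^{1/3}$. Doing so almost surely on $\Omega_n$ requires exactly the rate for $\tilde\beta$ in Theorem 1. That rate holds whenever the external estimator obeys a law of the iterated logarithm. Under Assumption 2 alone, the almost sure assertion is false (Web Appendix B.1).

## 3. Discussion

We have proved the theorem by one comparison with an explicit feasible point. Probability enters only through bounds on sample averages and on a sample maximum, and the rest of the argument is deterministic. The two studies need not be independent.

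Like the original, the result is local and concerns the exact maximizer of (1). We do not study the one-step approximation for which ZCG use the same symbol.

Condition 1, like the Taylor expansion of ZCG that it formalizes, requires $m$ to be smooth at the truth. This fails for the proportional hazards likelihood, which contains the logarithm of a jump of the cumulative hazard. Web Appendix B.3 shows that the present argument nevertheless covers that model, with probability tending to one.

---

# Supporting Information

## Web Appendix A

### A.1 Regularity Conditions

Dots denote Fréchet derivatives in the parameters, and $g^{\otimes2}=gg^{\rm T}$. Expectations of vectors and operators are Bochner integrals, so the strong law applies to them. The following conditions hold on a neighborhood of $\mu_0$, over which the suprema are taken.

*Condition 1.* The function $m$ is twice continuously differentiable, $\mathbb P\|\dot m(\theta_0,\eta_0)\|^2<\infty$, $\mathbb P\sup\|\ddot m\|<\infty$, and $-\mathbb P\ddot m(\theta_0,\eta_0)\succeq c_0I$ for some $c_0>0$.

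*Condition 2.* The function $g$ is continuously differentiable, $\mathbb P\sup\|g\|^3<\infty$, and $\mathbb P\sup\|\dot g\|<\infty$. If $\dim\mathcal H=\infty$, then $g$ is twice continuously differentiable and $\mathbb P\sup\|\ddot g\|<\infty$.

*Condition 3.* The matrix $\mathbb Pg(\mu_0)^{\otimes2}$ is positive definite, and $\mathbb P\dot g_\pi(\mu_0)$ has rank $v$.

These spell out what the proof in Web Appendix A.2 of ZCG uses.

- Condition 1 is implicit in their expansion of $m$. That expansion applies the law of the iterated logarithm to the score, replaces the sample Hessian by its mean, and needs strictly negative curvature in both $\theta$ and $\eta$. Taking $\mathcal H$ to be a Hilbert space then loses nothing, since on a Banach space the negative of such a Hessian is an inner product with an equivalent norm.
- Condition 2 corresponds to their Conditions 5 and 7, with the moment bounds read as envelope bounds, as in Qin and Lawless (1994).
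- The first half of Condition 3 is in their Condition 6. The second half follows from the invertibility of the matrix $A$ in their Condition 2.

The one addition is the envelope for $\ddot g$ in infinite dimensions. We use it only to show that the maximum is attained on a noncompact ball, a point their proof does not address. Web Appendix B.2 shows that it cannot be dropped.

### A.2 Proof of Theorem 1

Write $\bar g(\mu)=\mathbb P_ng(\mu)$ and $S(\mu)=\mathbb P_ng(\mu)^{\otimes2}$. Let $\zeta=(\theta,\eta,\beta)$ collect the parameters on which $Q$ depends, and put

$$
\delta=n^{-1/2}+\|\mathbb P_n\dot m(\theta_0,\eta_0)\|+\|\bar g(\mu_0)\|+\|\tilde\beta-\beta_0\|.
$$

The constants $c\in(0,1]$ and $C$ are nonrandom and free of $n$, and $C$ may change from line to line.

**Sample bounds.** The two averages in $\delta$ have centered, square-integrable summands $Y_i$. Such an average is $O_P(n^{-1/2})$ by Chebyshev's inequality. It is $o(n^{-1/3})$ almost surely by Kronecker's lemma, because the $L_2$-bounded martingale $\sum_ii^{-2/3}Y_i$ converges. Hence $\delta=O_P(n^{-1/2})$, and $n^{1/3}\delta\to0$ almost surely under the last hypothesis of the theorem.

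The third moment in Condition 2 and the Borel–Cantelli lemma give $\max_{i\le n}\sup\|g(X_i;\mu)\|=o(n^{1/3})$ almost surely. For $f=\ddot m$, $\dot g$ or $g^{\otimes2}$, the strong law gives, almost surely,

$$
\limsup_n\,\sup_{\mu\in\Omega}\|\mathbb P_nf(\mu)-\mathbb Pf(\mu_0)\|\le\mathbb P\sup_{\mu\in\Omega}\|f(\mu)-f(\mu_0)\|.
$$

By dominated convergence, the right side tends to zero with the radius of $\Omega$.

Fix a sufficiently small $\Omega$. Almost surely for all large $n$, the sample means of the envelopes in Condition 2 are at most $C$, and for all $\mu,\mu'\in\Omega$,

$$
S(\mu)\succeq cI,\qquad \mathbb P_n\|g(\mu)\|^2\le C,\qquad \max_i\|g(X_i;\mu)\|\le cn^{1/3}/2,
\tag{A.1}
$$

$$
Q(\mu')\ge Q(\mu)+\dot Q(\mu)(\mu'-\mu)+c\|\zeta'-\zeta\|^2,\qquad\|\dot Q(\mu_0)\|\le C\delta,
\tag{A.2}
$$

$$
\|\bar g(\mu)-\bar g(\mu_0)\|\ge c\|\pi-\pi_0\|-C\|\zeta-\zeta_0\|.
\tag{A.3}
$$

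Here (A.2) follows from Taylor's theorem, Condition 1 and Assumption 1. For (A.3), integrate $\mathbb P_n\dot g$ along the segment from $\mu_0$ to $\mu$. It is bounded, and its $\pi$-block is uniformly close to the injective matrix $\mathbb P\dot g_\pi(\mu_0)$.

It now suffices to prove assertions 1–3, together with $\|\hat\mu-\mu_0\|\le C\delta$, for a fixed sample on which these bounds hold, $\Omega_n\subset\Omega$, and $n^{1/3}\delta$ is below a small constant. We use the inequalities $\log z\le z-1$ for $z>0$ and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

**Step 1: One feasible point.** For $b\in\mathbb R^q$, let $a_\mu(b)\in\mathbb R^n$ have entries $g(X_i;\mu)^{\rm T}S(\mu)^{-1}b$. Then $\mathbb P_n\{a_\mu(b)g(\mu)\}=b$. Thus subtracting $a_\mu(b)$ from a weight vector subtracts exactly $b$ from the weighted mean of $g(\mu)$.

If $\|b\|\le n^{-1/3}$, then by (A.1) all entries of $a_\mu(b)$ lie in $[-1/2,1/2]$. Hence $1-a_\mu(b)$ is positive and

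$$
D\{1-a_\mu(b)\}\le\mathbb P_na_\mu(b)^2=b^{\rm T}S(\mu)^{-1}b\le C\|b\|^2.
\tag{A.4}
$$

In particular, $w^0=1-a_{\mu_0}\{\bar g(\mu_0)\}$ is feasible at $\mu_0$, and $D(w^0)\le C\delta^2$.

**Step 2: Every point at least as good is near the truth.** Let $\mathcal K$ be the set of feasible pairs with $\mu\in\Omega$ and $F(\mu,w)\le F(\mu_0,w^0)$. For such a pair, (A.2) gives

$$
D(w)+c\|\zeta-\zeta_0\|^2\le C\delta\|\zeta-\zeta_0\|+C\delta^2.
$$

Since $D\ge0$, it follows that $\|\zeta-\zeta_0\|\le C\delta$ and $D(w)\le C\delta^2$.

It remains to control $\pi$. For any $y_i\ge-1/2$,

$$
\log w_i+y_i-y_i^2\le\log\{w_i(1+y_i)\}\le w_i(1+y_i)-1.
$$

Averaging gives

$$
\mathbb P_n\{(1-w)y\}\le D(w)+\mathbb P_ny^2.
\tag{A.5}
$$

Take $y_i=\delta e^{\rm T}g(X_i;\mu)$ for a unit vector $e$, which (A.1) permits. By feasibility, the left side is $\delta e^{\rm T}\bar g(\mu)$, while the right side is at most $C\delta^2$. Thus $\|\bar g(\mu)\|\le C\delta$, and (A.3) gives $\|\pi-\pi_0\|\le C\delta$. Altogether,

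$$
\|\mu-\mu_0\|\le C\delta<n^{-1/3}\quad\text{and}\quad D(w)\le C\delta^2\qquad\text{on }\mathcal K.
\tag{A.6}
$$

**Step 3: A maximizer is interior and stationary.** Let $\hat\mu$ maximize $\ell_n$ over $\Omega$. The infimum in (2) at $\hat\mu$ is finite by Step 1. It is attained at some $\hat w$ because $D$ has compact sublevel sets. The pair $(\hat\mu,\hat w)$ belongs to $\mathcal K$, so (A.6) gives assertion 2 and the rate.

Put

$$
w(\mu)=\hat w-a_\mu[\mathbb P_n\{\hat wg(\mu)\}].
$$

This vector is differentiable in $\mu$, satisfies the constraint at $\mu$, and equals $\hat w$ at $\hat\mu$. For $\mu$ near $\hat\mu$ it is therefore positive and feasible, and

$$
0\le\{\ell_n(\hat\mu)-\ell_n(\mu)\}/n\le F\{\mu,w(\mu)\}-F(\hat\mu,\hat w).
\tag{A.7}
$$

The right side is differentiable, nonnegative, and zero at $\hat\mu$, so it is $o(\|\mu-\hat\mu\|)$. The same is then true of the middle term, which is assertion 3.

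**Step 4: A maximizer exists.** If $\dim\mathcal H<\infty$, then $\mathcal K$ is nonempty and compact. So $F$ attains its minimum there, and the proof is complete.

If $\dim\mathcal H=\infty$, take $(\mu_k,w^k)\in\mathcal K$ along which $F$ tends to its infimum $F^*$. After passing to a subsequence, $w^k\to\hat w>0$, $\mu_k\to\hat\mu$ weakly, and $\|\mu_k-\hat\mu\|\to d$. The limit pair satisfies the bounds in (A.6). Also $\|\zeta_k-\hat\zeta\|\to d$, because $\pi$ is finite dimensional.

Let $h=\mathbb P_n\{\hat wg(\hat\mu)\}$. Expand $Q(\mu_k)$ and the constraint $\mathbb P_n\{w^kg(\mu_k)\}=0$ about $\hat\mu$. The linear terms vanish in the limit by weak convergence, leaving

$$
F(\hat\mu,\hat w)\le F^*-cd^2,\qquad\|h\|\le d^2\,\mathbb P_n(\hat w\sup\|\ddot g\|)\le Cn\delta^2d^2.
$$

The last bound uses $\hat w_i/2-1\le nD(\hat w)\le Cn\delta^2$ and $n\delta^2\ge1$.

Suppose that $h\ne0$, so that $d>0$. The vector $b=\bar g(\hat\mu)+\delta h/\|h\|$ has norm at most $C\delta$, since $\bar g$ is $C$-Lipschitz. By Step 1, $w'=1-a_{\hat\mu}(b)$ is positive, $D(w')\le C\delta^2$, and $\mathbb P_n\{w'g(\hat\mu)\}=-\delta h/\|h\|$. Hence the mixture

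$$
w''=\frac{\delta\hat w+\|h\|w'}{\delta+\|h\|}
$$

is feasible at $\hat\mu$. Convexity gives $D(w'')\le D(\hat w)+C\delta\|h\|$. Therefore

$$
F(\hat\mu,w'')\le F^*-(c-Cn\delta^3)d^2<F^*,
$$

because $n\delta^3$ is small. This contradicts the definition of $F^*$. So $h=0$, and $(\hat\mu,\hat w)$ is a feasible minimizer. By (2), assertion 1 follows. $\square$

### A.3 The Multiplier Form

The proof does not use the estimating equations of ZCG, but they follow from it.

Wherever $\ell_n(\mu)$ is finite, the optimal $w$ minimizes $D$ over a relatively open subset of the subspace $\mathbb P_n\{wg(\mu)\}=0$. The gradient of $D$ is orthogonal to that subspace, so $1/w_i=1+t^{\rm T}g(X_i;\mu)$ for some $t$. It follows that

$$
\mathbb P_nw=1,\qquad\mathbb P_n\frac{g}{1+t^{\rm T}g}=0,\qquad D(w)=\mathbb P_n\log(1+t^{\rm T}g).
$$

Thus (1) agrees with the usual multiplier form up to a constant.

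At any interior maximizer where $\ell_n$ is finite and $S$ is nonsingular, differentiating the right side of (A.7) gives their score equations,

$$
\dot Q(\hat\mu)+\hat t^{\rm T}\mathbb P_n\{\hat w\,\dot g(\hat\mu)\}=0.
\tag{A.8}
$$

## Web Appendix B

### B.1 Assumption 2 Does Not Give an Almost Sure Conclusion

Take $X\sim N(0,1)$, $m=-(X-\theta)^2/2$, $g=X-\beta$, $V=1$ and $N=n$, with no $\eta$ or $\pi$. Let $\tilde\beta=n^{-1/2}U+I_n$, where $U\sim N(0,1)$ and the $I_n$ are independent Bernoulli$(1/n)$ variables. Assumptions 1–2 and Conditions 1–3 hold. By the second Borel–Cantelli lemma, $I_n=1$ infinitely often almost surely.

For large $n$ with $I_n=1$, a finite maximum interior to $\Omega_n$ would satisfy $\hat t=\hat\beta-\tilde\beta\le-1/2$ by (A.8). Eventually some $X_i$ exceeds 4, and then $1/\hat w_i=1+\hat t(X_i-\hat\beta)<0$, which is impossible. So with probability one the conclusion fails infinitely often.

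### B.2 The Envelope for the Second Derivative Cannot Be Dropped

Let $\mathcal H=\ell^2$ with basis $(e_j)$, and let $s(\eta)=\sum_j(1-1/j)\eta_j^2$. Let $X=(Y,Z,K)$ have independent components, with $Y\sim N(0,1)$, $Z=\pm1$ equally likely, and $\Pr(K>x)=x^{-1/3}$ for $x\ge1$. Take

$$
m=-(Y-\theta)^2-\|\eta\|^2,\qquad g=Z+K^{-1}\arctan\{K^2s(\eta)\}.
$$

There is no $\pi$, and $\beta$ enters only through the penalty. The function $g$ is smooth and bounded, and $\|\dot g\|\le2K\sqrt s/(1+K^4s^2)\le2$. Thus Conditions 1–3 hold apart from the envelope for $\ddot g$.

Work on the event $-1<\mathbb P_nZ<0$, whose probability tends to $1/2$ and on which $\ell_n(\mu_0)$ is finite. Any $\eta\ne0$ can be replaced by a shorter multiple of some $e_j$ with the same value of $s$, and this raises $\ell_n$. A maximizer must therefore have $\hat\eta=0$. There $\hat t=\mathbb P_nZ\le-1/n$ and $\hat w_i\ge1/2$.

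Along the path $\eta=\sqrt{2s}\,e_2$, the right side of (A.7) has right derivative at $s=0$ equal to

$$
2+\hat t\,\mathbb P_n(\hat wK)\le2-\frac{\max_iK_i}{2n^2}.
$$

This is negative with probability tending to one, which contradicts (A.7). So with probability at least $1/2-o(1)$ there is no interior maximizer.

### B.3 Proportional Hazards Model

Let $X=(Y,\Delta,Z)$ follow the proportional hazards model. Assume conditionally independent censoring, bounded $Z$, an absolutely continuous $\Lambda_0$, nonsingular partial-likelihood information, and $Y\le\tau$ with $\Pr(Y=\tau)>0$.

Let $g$ depend on $\Lambda$ only through $\lambda=(\Lambda(t_1),\dots,\Lambda(t_J))$ with $t_k\le\tau$, as it does for subgroup survival probabilities. Assume Conditions 2–3 with $\lambda$ in place of $\eta$. We maximize over $\|\nu-\nu_0\|\le n^{-1/3}$ and over all positive jumps of $\Lambda$ at the observed failure times.

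Put $R_i(\theta)=n^{-1}\sum_jI(Y_j\ge Y_i)e^{\theta^{\rm T}Z_j}$. Write the jump at a failure time $Y_i$ as $u_i/\{nR_i(\theta)\}$, and set $u_i=1$ for censored subjects. Substitution gives

$$
\mathbb P_nm=\mathrm{pl}(\theta)-D(u)+\text{constant},\qquad\lambda=\mathbb P_n\{uf(\theta)\},
$$

where $\mathrm{pl}(\theta)=\mathbb P_n[\Delta\{\theta^{\rm T}Z-\log R(\theta)\}]$ and $f_{ik}(\theta)=\Delta_iI(Y_i\le t_k)/R_i(\theta)$.

We use the following facts about the unconstrained model (Andersen and Gill, 1982):

- The gradient of $\mathrm{pl}$ at $\theta_0$ and the Breslow error $\mathbb P_nf(\theta_0)-\lambda_0$ are both $O_P(n^{-1/2})$.
- With probability tending to one, the Hessian of $-\mathrm{pl}$ is at least $cI$ near $\theta_0$.

Because $\Pr(Y=\tau)>0$, with probability tending to one the $f_i$ are also uniformly bounded and uniformly Lipschitz near $\theta_0$.

In $\delta$, replace $\|\mathbb P_n\dot m\|$ by the sum of the norms of these two errors. In $Q$, replace $\mathbb P_nm$ by $\mathrm{pl}$. The objective becomes $Q+D(u)+D(w)$, and (A.2) holds in $(\theta,\beta)$.

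Apply Step 1 at $\nu=\nu_0$ and $u=1$, where $\|\bar g\|\le C\delta$. For any feasible point at least as good, the first display of Step 2 gives

$$
\|\theta-\theta_0\|+\|\beta-\beta_0\|\le C\delta,\qquad D(u)+D(w)\le C\delta^2.
$$

Next, apply (A.5) to $u$ with $y_i=\delta e^{\rm T}f_i(\theta)$. This gives $\|\lambda-\mathbb P_nf(\theta)\|\le C\delta$, and hence $\|\lambda-\lambda_0\|\le C\delta$. The rest of Step 2 now gives $\|\pi-\pi_0\|\le C\delta$.

For each $n$ the variables $(\nu,u,w)$ are finite dimensional, so the set of these points is compact and the maximum is attained. Step 3 applies in the coordinates $(\nu,u)$. Thus, with probability tending to one, the maximum is attained at a stationary point with $\|\hat\nu-\nu_0\|\le C\delta<n^{-1/3}$.
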